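\documentclass{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,lettrine,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\expect}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\df}{\stackrel{\mathrm{def}}{=}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rad}{\mathfrak{R}^{n}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\rob}{\mathcal{E}_{r}}
\newcommand{\emp}{\widehat{\mathcal{E}}}

\begin{document}

\title[A Short Proof of a Robust Generalization Bound]{A Short Proof of a Sharp
Distributionally Robust Generalization Bound for Multiple Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the distributionally robust generalization bound of Badiei Khuzani,
Ren, Islam, and Xing, which controls the worst-case risk over a
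Kullback-Leibler (KL) ball by the empirical risk and the Rademacher complexity.
The bound is false with its printed constants, even for random Fourier features
of Gaussian kernels. We correct two coefficients and prove the resulting bound
under the same hypotheses, for general function classes, and with a confidence
term of order $1/n$ in place of $1/\sqrt{n}$. We also determine exactly which
coefficients are admissible. The proof is a single induction on the sample
size, built from the convexity of the exponential function and a three-line
exchange lemma. It does not invoke strong duality, McDiarmid's inequality,
Hoeffding's lemma, the symmetrization theorem, or the contraction principle.
\end{abstract}

\maketitle

\section{Introduction}

\lettrine{\textbf{M}}{ultiple} kernel learning (MKL) selects a kernel by fitting
a mixture of base kernels to the training data. When the test data can be
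perturbed, a guarantee under the training distribution is no longer enough. One
then asks for a bound on the risk under every distribution in a ball around it.

Badiei Khuzani, Ren, Islam, and Xing \cite{source} study this question for a KL
ball of radius $r$. The main result of their theoretical section
\cite[Theorem 4.9]{source} concerns a class $\F$ of random feature predictors
and a loss dominated by an $L$-Lipschitz surrogate with values in $[0,B]$. Let
$\rob(f)$ be the worst-case risk over the ball, $\emp(f)$ the empirical
surrogate risk, and $\Rad(\F)$ the Rademacher complexity. The theorem asserts
that, with probability at least $1-\delta$, all $f\in\F$ satisfy
\begin{align}
\label{Eq:Printed}
\rob(f)\leq 2\emp(f)+\frac{2L}{B}\Rad(\F)
+B\sqrt{\frac{8\ln(2/\delta)}{n}}+\frac{Br}{2}.
\end{align}

We do not prove Eq.~\eqref{Eq:Printed} verbatim, because it is false. We give
counterexamples to each of the coefficients $2L/B$ and $B/2$. What we prove is
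\begin{align}
\label{Eq:Corrected}
\rob(f)\leq 2\emp(f)+4L\,\Rad(\F)+B\sqrt{\frac{8\ln(2/\delta)}{n}}+Br,
\end{align}
together with two refinements. In one, the square root is removed. In the
other, the coefficients of $\emp(f)$, $\Rad(\F)$, and $r$ are the best possible.
One argument, about a page long and self-contained, gives all three statements.
The equicontinuity and minimax theorems of \cite{source} are separate results
and are not considered here.

\subsection{Related works}
Three lines of work bear on the statement and on its proof.

\subsubsection{Distributionally robust optimization}
The argument in \cite{source} starts from the dual form of the worst-case risk
\cite{hu}. It applies McDiarmid's inequality, symmetrization, and contraction
to the exponentiated loss, and then expands the result in a power series.
Finite-sample guarantees for Cressie-Read balls are given in
\cite{aigner,duchi}, and for the tilted empirical risk in \cite{aminian}. Our
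counterexamples use two-valued likelihood ratios, which are known to be extremal
for binary losses; see \cite{aigner} and its references.

\subsubsection{Rademacher generalization bounds}
The shortest route to Eq.~\eqref{Eq:Corrected} that we can assemble from the
literature combines the change of measure inequality of Donsker and Varadhan
\cite{dv} with the standard Rademacher bound \cite{bm}. We keep the first step.
The work lies in the second, which rests on McDiarmid's inequality (Hoeffding's
lemma and a martingale decomposition), on symmetrization (a ghost sample), and
on contraction (a further induction over the sample) \cite{lt,meir}. Bounds with
an inflated empirical risk and a $1/n$ confidence term are also known. They have
been derived from Talagrand's inequality \cite{bbm}, from an exponential
Efron-Stein inequality \cite{kanade}, and from shifted symmetrization
\cite{yang,zhiv}. Thus we claim no new rate. Our contributions are the proof,
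the counterexamples, and the exact range of the coefficients.

\subsubsection{Coordinatewise arguments}
Our ingredients have antecedents. Bounding the exponential by its chord is
classical \cite{hoeffding}, and it produces the factor $t/(1-e^{-t})$ in
Catoni's PAC-Bayesian bound \cite{catoni}. Our exchange lemma joins the
renaming identity of algorithmic stability \cite{be} to the two-function step
in the contraction proof of Meir and Zhang \cite{meir}. Induction over suprema
with an arbitrary offset appears in \cite{bednorz,meir}, and our potential
function resembles the random playout relaxations of \cite{rss}. The gap between
a function and its supremum in one coordinate is used for one-sided
concentration in \cite{eshima}. The step we have not seen elsewhere is to read
the chord bound as a random deletion of the current sample. This lets
concentration and comparison take place in the same induction.

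\subsection{Paper outline} The remaining sections are as follows.
\begin{itemize}[leftmargin=*]
\item \textit{Robust Risk and Random Features}: Section \ref{Sec:Prelim} fixes
the setting.
\item \textit{Generalization Bound and Its Sharpness}: Section \ref{Sec:Results}
states the two theorems, and Section \ref{Sec:Discussion} discusses the method.
\item \textit{Proofs}: Appendix \ref{App:Upper} proves the bound, and Appendix
\ref{App:Lower} constructs the counterexamples.
\end{itemize}

\section{Preliminaries}
\label{Sec:Prelim}

\subsection{Robust risk and Rademacher complexity}
Let $Z_i=(X_i,Y_i)$, $1\leq i\leq n$, be i.i.d.\ samples from a distribution $Q$
on $\mathcal{X}\times\mathcal{Y}$. Given measurable losses
$\ell,\tilde{\ell}:\mathcal{Y}\times\real\to\real$ and a predictor
$f:\mathcal{X}\to\real$, define
\begin{align*}
\rob(f)\df\sup_{P\ll Q:\ \KL(P\|Q)\leq r}\expect_{P}[\ell(Y,f(X))],
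\qquad
\emp(f)\df\frac1n\sum_{i=1}^{n}\tilde{\ell}(Y_i,f(X_i)),
\end{align*}
where $\KL(P\|Q)\df\expect_P[\ln(\mathrm{d}P/\mathrm{d}Q)]$. We normalize the
Rademacher complexity as in \cite{source}:
\begin{align*}
\Rad(\F)\df\expect\Big[\sup_{f\in\F}\frac1n\sum_{i=1}^{n}\varepsilon_i f(X_i)\Big].
\end{align*}
Here the $\varepsilon_i$ are i.i.d.\ uniform signs, independent of the sample.

\subsection{Mixtures of random features}
Each of $m$ base kernels supplies $N$ features
$\varphi(\cdot\,;\bm{\xi}_i^k)$ with values in $[-1,1]$. For weights
$\bm{\omega}$ in the probability simplex $\mathrm{S}_m^{+}$, let
$\bm{\varphi}_{\bm{\omega}}(x)\df(\sqrt{\omega_i}\,\varphi(x;\bm{\xi}_i^k))_{i\leq m,\,k\leq N}$.
The class considered in \cite{source} is
\begin{align*}
\F_m(R)\df\Big\{x\mapsto\frac{1}{\sqrt N}\bm{\beta}^{T}\bm{\varphi}_{\bm{\omega}}(x):
\ \|\bm{\beta}\|_2\leq\frac{R}{\sqrt{mN}},\ \bm{\omega}\in\mathrm{S}_m^{+}\Big\}.
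\end{align*}
By the Cauchy-Schwarz inequality, its members satisfy $|f|\leq R/\sqrt{mN}$.

\section{Theoretical Results}
\label{Sec:Results}

We work under two assumptions.

\begin{assumption}
\label{Assumption:1}
The class $\F$ is a nonempty, uniformly bounded class of measurable functions.
It has a countable subclass $\F_0$ such that every $f\in\F$ is the pointwise
limit of a sequence in $\F_0$.
\end{assumption}

\begin{assumption}
\label{Assumption:2}
The function $\tilde{\ell}(y,\cdot)$ is $L$-Lipschitz for every $y$. For some
$B>0$, we have $0\leq\ell(y,f(x))\leq\tilde{\ell}(y,f(x))\leq B$ for all $x$,
$y$, and $f\in\F$.
\end{assumption}

The class $\F_m(R)$ satisfies Assumption \ref{Assumption:1} for every
realization of the features, since $f(x)$ is continuous in
$(\bm{\beta},\bm{\omega})$. Assumption \ref{Assumption:2} is the hypothesis of
\cite[Theorem 4.9]{source}, where non-negativity is stated in the proof.

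\subsection{Distributionally robust generalization bounds}
For $s\neq0$, let
\begin{align*}
\kappa(s)\df\frac{e^{s}-1}{s}.
\end{align*}

\begin{theorem}\textsc{(Robust Generalization Bound)}
\label{Thm:Upper}
Suppose Assumptions \ref{Assumption:1}-\ref{Assumption:2} hold, and fix $n\geq1$,
$\delta\in(0,1)$, and $t>0$. Each of the following inequalities holds with
probability at least $1-\delta$, simultaneously for all $f\in\F$, $r\geq0$, and
$s>0$:
\begin{subequations}
\begin{align}
\label{Eq:General}
\rob(f)&\leq\frac{\kappa(s)}{\kappa(-t)}
\Big(\emp(f)+2L\,\Rad(\F)+\frac{B\ln(1/\delta)}{tn}\Big)+\frac{Br}{s},\\
\label{Eq:Fast}
\rob(f)&\leq 2\emp(f)+4L\,\Rad(\F)+\frac{8B\ln(1/\delta)}{n}+Br,\\
\label{Eq:Sharp}
\rob(f)&\leq\kappa(s)
\Big(\emp(f)+2L\,\Rad(\F)+B\sqrt{\frac{2\ln(1/\delta)}{n}}\Big)+\frac{Br}{s}.
\end{align}
\end{subequations}
Moreover, Eq.~\eqref{Eq:Fast} implies Eq.~\eqref{Eq:Corrected}.
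\end{theorem}
\begin{proof}
See Appendix \ref{App:Upper}.
\end{proof}

Two choices of $s$ in Eq.~\eqref{Eq:Sharp} deserve mention. With $s=2$, the
printed term $Br/2$ is retained, and the empirical risk carries the factor
$\kappa(2)\approx3.19$. With $r=0$ and $s\downarrow0$, we recover the standard
Rademacher bound, with the factor $1$ on the empirical risk.

\subsection{Sharpness of the coefficients}
The next theorem shows that the coefficients $\kappa(s)$ and $2\kappa(s)$ in
Eq.~\eqref{Eq:Sharp} cannot be lowered, even within the model of \cite{source}.

\begin{theorem}\textsc{(Admissible Coefficients)}
\label{Thm:Lower}
Fix $a,b\geq0$, $s>0$, $\delta\in(0,1)$, and a sequence $\tau_n\to0$. Consider
the inequality
\begin{align}
\label{Eq:Candidate}
\rob(f)\leq a\,\emp(f)+bL\,\Rad(\F)+\tau_n+\frac{r}{s},\qquad\forall f\in\F.
\end{align}
Suppose it holds with probability at least $1-\delta$ for each $n$, $r$, and
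$Q$, each class $\F=\F_m(R)$ of random Fourier features of Gaussian kernels on
$[0,1]$, and each loss satisfying Assumption \ref{Assumption:2} with $B=1$. Then
$a\geq\kappa(s)$ and $b\geq2\kappa(s)$. If this is supposed only for $r=0$, then
$b\geq2$.
\end{theorem}
\begin{proof}
See Appendix \ref{App:Lower}.
\end{proof}

After the loss is divided by $B$, Eq.~\eqref{Eq:Printed} becomes
Eq.~\eqref{Eq:Candidate} with $(a,b,s)=(2,2/B,2)$. Since $\kappa(2)>2$, it is
false for every $B$. For $B>1$, it is false even at $r=0$. For a numerical
instance, take $B=1$, $r=1/3$, a class whose complexity tends to zero, and a
predictor whose loss is $\{0,1\}$-valued with mean $1/10$. Raising this mean to
$2/5$ costs the divergence $\frac25\ln4+\frac35\ln\frac23<\frac13$. Yet the right
hand side of Eq.~\eqref{Eq:Printed} tends to $\frac15+\frac16<\frac25$.

The two failures come from two steps in \cite[Appendix A.9]{source}. The dual
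formula is used there with the penalty $\lambda r/2$, whereas a ball of radius
$r$ requires $\lambda r$. Also, the exponential map is assigned the Lipschitz
constant $\lambda^{-2}$, whereas the constant of $x\mapsto e^{x/\lambda}$ on
$[0,B]$ is $e^{B/\lambda}/\lambda$.

\section{Discussion and Concluding Remarks}
\label{Sec:Discussion}

We have proved the robust generalization bound of \cite{source} in corrected
form, and Theorems \ref{Thm:Upper} and \ref{Thm:Lower} together identify all
admissible triples $(a,b,s)$. One scalar inequality serves both halves of the
proof. With a positive exponent, it passes from the test distribution to the
training distribution. With a negative exponent, it passes from the training
distribution to the sample. We do not claim optimal constants in the confidence
terms. In particular, McDiarmid's inequality would halve that term in
Eq.~\eqref{Eq:Sharp}, although it does not give the $1/n$ term of
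Eq.~\eqref{Eq:Fast}.

\appendix
\section{Proofs}

\textbf{Notation and definitions.} We view losses as functions of the predictor.
For $z=(x,y)$ and $f\in\F$, let
\begin{align*}
g_z(f)\df\tilde{\ell}(y,f(x)),\qquad
\bar g(f)\df\expect[g_Z(f)],\qquad
\rho(f)\df2L\varepsilon f(X),
\end{align*}
where $Z=(X,Y)\sim Q$ and $\varepsilon$ is an independent uniform sign. Let
$\rho_1,\rho_2,\ldots$ be independent copies of $\rho$. For finite $\F$ and
$u:\F\to\real$, we write $\max u$ for $\max_{f\in\F}u(f)$.

\subsection{Proof of Theorem \ref{Thm:Upper}}
\label{App:Upper}

Dividing $\ell$, $\tilde\ell$, and $L$ by $B$, we may assume $B=1$. If a random
variable $V$ takes values in $[0,1]$, convexity gives $e^{sV}\leq1+(e^s-1)V$.
Hence
\begin{align}
\label{Eq:Chord}
\ln\expect[e^{sV}]\leq(e^{s}-1)\,\expect[V],\qquad s\in\real.
\end{align}

\textbf{Change of measure.} Let $P$ have density $w$ with respect to $Q$, with
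$\KL(P\|Q)\leq r$. For $V=g_Z(f)$ and $s>0$, Jensen's inequality and
Eq.~\eqref{Eq:Chord} give
\begin{align*}
s\,\expect_P[V]-r\leq\expect_P\big[\ln(e^{sV}/w)\big]
\leq\ln\expect_Q[e^{sV}]\leq(e^s-1)\,\bar g(f).
\end{align*}
Since $\ell\leq\tilde\ell$, it follows that
\begin{align}
\label{Eq:Transfer}
\rob(f)\leq\kappa(s)\,\bar g(f)+r/s.
\end{align}

\textbf{Exchanging one sample.} Let $\theta\df\kappa(-t)\in(0,1)$, and let
$\eta\sim\mathrm{Bernoulli}(\theta)$ be independent of all other variables.
Assume for now that $\F$ is finite.

\begin{lemma}\textsc{(Exchange)}
\label{Lemma:Exchange}
For every $u:\F\to\real$,
\begin{align*}
\expect\max(u+\theta\bar g-\eta g_Z)\leq\expect\max(u+\rho).
\end{align*}
\end{lemma}
\begin{proof}
Let $f$ be the random maximizer on the left, with ties broken in a fixed order.
Let $f'$ have the law of $f$ and be independent of $(\eta,Z)$. Then
$\expect[u(f)]=\expect[u(f')]$ and
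$\expect[\theta\bar g(f)]=\expect[\theta\bar g(f')]=\expect[\eta g_Z(f')]$.
Therefore
\begin{align*}
\expect\max(u+\theta\bar g-\eta g_Z)
&=\expect\big[\tfrac12u(f)+\tfrac12u(f')+\eta\,(g_Z(f')-g_Z(f))\big]\\
&\leq\expect\big[\tfrac12u(f)+\tfrac12u(f')+L\,|f'(X)-f(X)|\big]\\
&\leq\expect\Big[\tfrac12\max_{h\in\F}\{u(h)+2Lh(X)\}
+\tfrac12\max_{h\in\F}\{u(h)-2Lh(X)\}\Big].
\end{align*}
For the last step, insert into the first maximum whichever of $f,f'$ is larger
at $X$, and insert the other into the second. The last line equals
$\expect\max(u+\rho)$.
\end{proof}

\textbf{Induction.} Let $\Phi_k(u)\df\expect\max(u+\rho_1+\cdots+\rho_k)$. We
claim that, for all $k\geq0$ and all $u:\F\to\real$,
\begin{align}
\label{Eq:Induction}
\frac1t\ln\expect\exp\Big(t\max\Big(u+\sum_{i=1}^{k}(\theta\bar g-g_{Z_i})\Big)\Big)
\leq\Phi_k(u).
\end{align}
For $k=0$, both sides equal $\max u$. Assume the claim for $k$, and put
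$v\df u+\theta\bar g$. Condition on $Z_{k+1}$ and apply the claim to
$v-g_{Z_{k+1}}$. This bounds the left hand side for $k+1$ by
$t^{-1}\ln\expect[e^{t\Phi_k(v-g_Z)}]$. Since $0\leq g_Z\leq1$, the variable
$V\df\Phi_k(v)-\Phi_k(v-g_Z)$ lies in $[0,1]$. Hence
\begin{align*}
\frac1t\ln\expect\big[e^{t\Phi_k(v-g_Z)}\big]
\stackrel{\rm(a)}{\leq}\Phi_k(v)-\theta\,\expect[V]
\stackrel{\rm(b)}{=}\expect\big[\Phi_k(v-\eta g_Z)\big]
\stackrel{\rm(c)}{\leq}\Phi_{k+1}(u).
\end{align*}
Here (a) is Eq.~\eqref{Eq:Chord} with $s=-t$, and (b) averages over the two
values of $\eta$. Step (c) is Lemma \ref{Lemma:Exchange} applied to
$u+\rho_1+\cdots+\rho_k$, conditionally on $\rho_1,\ldots,\rho_k$. This proves
Eq.~\eqref{Eq:Induction}.

\textbf{Conclusion.} Taking $k=n$ and $u=0$ gives
\begin{align*}
\expect\exp\Big(tn\sup_{f\in\F}\big(\theta\bar g(f)-\emp(f)\big)\Big)
\leq\exp\big(2tnL\,\Rad(\F)\big).
\end{align*}
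This extends to infinite $\F$ by monotone convergence along finite subclasses
increasing to $\F_0$. Indeed, their complexities are at most $\Rad(\F)$, and the
suprema over $\F_0$ and $\F$ agree by the continuity of $\tilde\ell(y,\cdot)$ and
bounded convergence. By Markov's inequality, with probability at least
$1-\delta$,
\begin{align}
\label{Eq:Uniform}
\theta\bar g(f)\leq\emp(f)+2L\,\Rad(\F)+\frac{\ln(1/\delta)}{tn},
\qquad\forall f\in\F.
\end{align}
Equations \eqref{Eq:Transfer} and \eqref{Eq:Uniform} prove
Eq.~\eqref{Eq:General}.

The other forms follow from $\theta\geq1-t/2$. For $s=1$ and $t=1/4$, we have
$\kappa(s)/\theta\leq\frac87(e-1)<2$, which gives Eq.~\eqref{Eq:Fast}. This
implies Eq.~\eqref{Eq:Corrected} when $8\ln(1/\delta)/n\leq1$, and otherwise
Eq.~\eqref{Eq:Corrected} holds because $\rob(f)\leq1$. Finally,
$\bar g(f)\leq\theta\bar g(f)+t/2$, so Eqs.~\eqref{Eq:Transfer} and
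\eqref{Eq:Uniform} with $t=\sqrt{2\ln(1/\delta)/n}$ give Eq.~\eqref{Eq:Sharp}.
\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{Thm:Lower}}
\label{App:Lower}

Fix $p,q,\gamma\in(0,1)$. For an integer $M\geq1$, choose points
$x_0,\ldots,x_M\in[0,1]$ that are linearly independent over the rationals, and
label them all $y=1$. Let $Q$ put mass $1-q$ on $x_0$ and mass $q/M$ on each
other point. Define $P$ likewise with $p$ in place of $q$, and set
\begin{align*}
r\df\KL(P\|Q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}.
\end{align*}
We use the ramp loss
$\ell(y,v)=\tilde\ell(y,v)=\min\{1,[\gamma-yv]_{+}/(2\gamma)\}$, for which $B=1$
and $L=1/(2\gamma)$.

\textbf{The function class.} Take $N=1$ and $R=\sqrt m$. The features are
$\cos(\zeta_ix+c_i)$, with independent $\zeta_i\sim\mathsf{N}(0,\sigma_i^2)$ and
$c_i\sim\mathrm{Uniform}[-\pi,\pi]$, for arbitrary $\sigma_i\in[1,2]$. The class
$\F=\F_m(R)$ contains each feature, and its members satisfy $|f|\leq1$. For every
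realization of the features, we thus have
\begin{align}
\label{Eq:Complexity}
\Rad(\F)\leq\sum_{j=0}^{M}\expect\Big|\frac1n\sum_{i=1}^{n}\varepsilon_i\bm{1}_{\{X_i=x_j\}}\Big|
\leq\sum_{j=0}^{M}\min\{Q(x_j),n^{-1/2}\},
\end{align}
by the triangle and Cauchy-Schwarz inequalities.

Kronecker's theorem \cite[Chapter XXIII]{hw} states that, for rationally
independent $x_0,\ldots,x_M$, the vectors $(\zeta x_0,\ldots,\zeta x_M)$ with
$\zeta\in\real$ are dense modulo $2\pi$. Hence, for each
$A\subset\{x_0,\ldots,x_M\}$, there is a nonempty open set of pairs
$(\zeta,c)\in\real\times(-\pi,\pi)$ for which $\cos(\zeta x+c)$ is below
$-\gamma$ on $A$ and above $\gamma$ at the other points. The density of $\zeta_i$
is at least half the standard normal density. So $(\zeta_i,c_i)$ falls in this
open set with a probability bounded away from zero uniformly in $i$. Choose $m$
so large that all $2^{M+1}$ open sets are hit with probability at least $1-1/n$.
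On that event, the indicator of every set $A$ is the loss of some $f\in\F$.

\textbf{The coefficient $a$.} Take $M=1$ and $A=\{x_1\}$. Then $\rob(f)\geq p$,
while $\emp(f)\to q$ in probability and $\Rad(\F)\leq2n^{-1/2}$ by
Eq.~\eqref{Eq:Complexity}. Thus Eq.~\eqref{Eq:Candidate} fails with probability
tending to one unless
\begin{align}
\label{Eq:First}
p-r/s\leq aq.
\end{align}

\textbf{The coefficient $b$.} Take $M=n^2$, and let $A$ consist of those points
among $x_1,\ldots,x_M$ that are absent from the sample. Then $\emp(f)=0$ and
$\rob(f)\geq p(1-1/n)$, while $\Rad(\F)\leq q+n^{-1/2}$ by
Eq.~\eqref{Eq:Complexity}. Thus Eq.~\eqref{Eq:Candidate} fails with probability
tending to one unless
\begin{align}
\label{Eq:Second}
p-r/s\leq bq/(2\gamma).
\end{align}
Both conclusions hold whether the probability includes the draw of the features
or is conditional on a draw in the event above.

\textbf{Choice of the parameters.} For $p=qe^s/(1-q+qe^s)$, direct substitution
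gives
\begin{align*}
p-\frac rs=\frac1s\ln\big(1+q(e^s-1)\big).
\end{align*}
Divide Eqs.~\eqref{Eq:First} and \eqref{Eq:Second} by $q$, and let $q\downarrow0$
and $\gamma\uparrow1$. We obtain $a\geq\kappa(s)$ and $b\geq2\kappa(s)$. For the
last assertion, take $p=q$, so that $r=0$, and let $\gamma\uparrow1$ in
Eq.~\eqref{Eq:Second}.
\hfill$\blacksquare$

\end{document}
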